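\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{result}[theorem]{Result}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{EFX Allocations for Few Chores without Additivity: \\ An Asymptotically Tight Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kobayashi, Mahara, and Sakamoto proved that $n$ agents with additive cost functions can divide any $2n$ chores in an EFX manner. For general monotone cost functions, the best known guarantee is $n+2$ chores. We show that the largest number of chores for which EFX is guaranteed under monotone costs is
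\[
n+(1+o(1))\frac{\log n}{\log\log n} \qquad (n\to\infty).
\]
Specifically, (i) if $r+3\le n\le r!$, then there is an instance with $n+r+2$ chores and no EFX allocation in which every cost function is the minimum of two additive functions, and (ii) if $n\ge k^{(1+o(1))k}$, then every monotone instance with at most $n+k$ chores has an EFX allocation, which can be found in polynomial time. The same asymptotic threshold holds for submodular and for supermodular costs.
\end{abstract}

\section{Introduction}
In discrete fair division, a set $M$ of $m$ indivisible items is to be distributed among a set $N$ of $n$ agents. When the items are \emph{chores}, the preferences of agent $i$ are given by a monotone cost function $c_i:2^M\to\mathbb{R}_{\ge0}$. Since envy cannot always be avoided, much of the literature concerns \emph{envy-freeness up to any item} (EFX)~\cite{CKM}. An allocation $(A_1,\dots,A_n)$ of chores is EFX if $c_i(A_i\setminus\{e\})\le c_i(A_j)$ for all $i,j\in N$ and all $e\in A_i$.

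Such an allocation trivially exists if $m\le n$, and it may fail to exist if $m$ is large. This paper is about the point at which the guarantee is lost.

\paragraph{Few chores with additive costs}
Kobayashi, Mahara, and Sakamoto~\cite{KMS} showed that additive instances with $m\le 2n$ always have EFX allocations. They insert chores one at a time while keeping a perfect matching in the \emph{EFX-graph}, which joins each agent to the bundles that she can accept. Each of the $m-n$ surplus chores is selected and inserted by a different agent. Their theorem can thus be read as saying that $k$ agents suffice to absorb $k$ surplus chores. This reading suggests our question: \emph{how many agents does it take to absorb $k$ surplus chores when costs are not additive?}

\paragraph{Few items with general preferences}
It is not clear that any number of agents suffices, and for goods none does. Mahara~\cite{Mah} proved that monotone valuations admit EFX allocations of $n+3$ goods, whereas Akrami et al.~\cite{AMM} gave counterexamples with $n+5$ goods for every $n\ge3$. For chores, Christoforidis and Santorinaios~\cite{CS} proved existence under monotone costs when $m\le n+2$, and gave a counterexample with three agents and six chores. As far as we know, the literature contains no existence theorem for $n+3$ chores with general monotone costs and large $n$, and no counterexample with fewer than $2n$ chores.

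\subsection{Our Results}
We show that the answer is about $k!$. Our first result says that this many agents are needed even for costs that are very close to additive in form.

\begin{result}[Theorem~\ref{thm:no}]\label{res:no}
If $r+3\le n\le r!$, then there is an instance with $n$ agents and $n+r+2$ chores that has no EFX allocation. Each of its cost functions is the minimum of two additive functions.
\end{result}

A cost function of this kind describes an agent who has two ways of working and uses the cheaper one for her whole bundle. Result~\ref{res:no} gives a counterexample with fewer than $2n$ chores for every $n\ge6$. For instance, there is one with $120$ agents and $127$ chores.

Our second result says that, unlike for goods, every fixed surplus can be absorbed by sufficiently many agents.

\begin{result}[Theorem~\ref{thm:yes}]\label{res:yes}
There is a constant $C$ such that, if $k\ge2$ and $n\ge k^k2^{Ck\sqrt{\log k}}$, then every instance with $n$ agents, at most $n+k$ chores, and monotone cost functions has an EFX allocation. It can be found in polynomial time with value queries.
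\end{result}

Result~\ref{res:yes} is asymptotic, and it does not improve on~\cite{CS} for small $n$. For large $n$ the two results match, including the leading constant.

\begin{result}[Theorem~\ref{thm:threshold}]\label{res:threshold}
As $n\to\infty$, the largest number of chores up to which EFX is guaranteed for $n$ agents with monotone costs is $n+(1+o(1))\log n/\log\log n$. The same formula holds for submodular costs, for supermodular costs, and for minima of two additive functions.
\end{result}

\subsection{Related Work}

\paragraph{Additive chores}
The theorem for $m\le2n$ was reproved by Garg, Murhekar, and Qin~\cite{GMQ} and by Garg and Murhekar~\cite{GM} in their work on approximate EFX. Zhang~\cite{Zha} proved existence for three additive agents and at most eight chores. On the negative side, He and Tao~\cite{HT} constructed additive counterexamples for all $n\ge4$, with about $3n$ chores, and Qin et al.~\cite{QFL} gave one with four agents and ten chores.

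\paragraph{Non-additive chores}
Besides the superadditive counterexamples of~\cite{CS}, there is an instance of Christoforidis~\cite{Chr} with $255$ agents and $764$ chores in which each cost function is the maximum of two additive functions. In that instance, the two-chore bundles impose a common constraint on all agents who hold larger bundles. Our construction uses a constraint of this kind, made strong enough to determine a whole permutation. It also uses chores that are heavy for everyone, as in~\cite{CS,HT}. The passage from monotone to submodular or supermodular functions by rescaling is known~\cite{CE,AMM}.

\paragraph{Techniques}
We take from~\cite{KMS} the EFX-graph and the step of adding a cheap chore to an agent's cheapest bundle. For identical monotone preferences, EFX allocations exist for goods~\cite{PR} and for chores~\cite{BNV}, and our Lemma~\ref{lem:tower} adapts the exchange argument of~\cite{PR}. Our counting uses color-coding~\cite{AYZ} and the disjoint-events proof of Kraft's inequality.

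\subsection{Organization}
Section~\ref{sec:pre} fixes notation and recalls the EFX-graph. The counterexample is given in Section~\ref{sec:no}, and the existence theorem in Section~\ref{sec:yes}. Section~\ref{sec:threshold} combines the two.

\section{Preliminaries}\label{sec:pre}
All cost functions are \emph{normalized}, i.e., $c_i(\emptyset)=0$, and \emph{monotone}, i.e., $c_i(S)\le c_i(T)$ for $S\subseteq T$. Algorithms access them by value queries. We write $[k]=\{1,\dots,k\}$, and abbreviate $c_i(\{e\})$, $S\cup\{e\}$, and $S\setminus\{e\}$ to $c_i(e)$, $S\cup e$, and $S\setminus e$. Logarithms are to base $2$. A family of sets \emph{covers} a chore if one of its members contains that chore.

An \emph{allocation} is a tuple $(A_1,\dots,A_n)$ of disjoint \emph{bundles} whose union is $M$. For $\alpha\ge1$, it is \emph{$\alpha$-EFX} if $c_i(A_i\setminus e)\le\alpha\, c_i(A_j)$ for all $i,j\in N$ and $e\in A_i$. EFX is the case $\alpha=1$. By monotonicity, an allocation is EFX exactly when no agent finds a proper subset of her own bundle costlier than some bundle.

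\paragraph{EFX-graph}
Consider a partition of $M$ into $n$ bundles that have not yet been assigned to agents. Its \emph{EFX-graph}~\cite{KMS} is the bipartite graph in which agent $i$ is adjacent to a bundle $S$ if there is a number $\lambda$ such that
\begin{equation}\label{eq:edge}
c_i(S')\le\lambda \text{ for all } S'\subsetneq S, \qquad\text{and}\qquad c_i(T)\ge\lambda \text{ for all bundles } T.
\end{equation}
A perfect matching in this graph is an EFX allocation.

\begin{observation}\label{ob:match}
A partition of $n+k$ chores into $n$ nonempty bundles has at most $k$ bundles that are not singletons. If its EFX-graph has a matching that covers those bundles, then it has a perfect matching.
\end{observation}
\begin{proof}
The numbers $|S|-1$ sum to $k$ over all bundles $S$, and a singleton is adjacent to every agent.
\end{proof}

We call $c_i$ \emph{generic} if distinct sets have distinct costs.

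\begin{observation}\label{ob:generic}
To find an EFX allocation when $m\le n+k$ by an algorithm that only compares costs, we may assume that $m=n+k$ and that all cost functions are generic.
\end{observation}
\begin{proof}
Add dummy chores that never change the cost of a set. Deleting them from an EFX allocation leaves an EFX allocation. Next, identify $M$ with $[m]$, order the sets $S\subseteq M$ lexicographically by $(c_i(S),\sum_{e\in S}2^e)$, and let the new cost of $S$ be the number of sets preceding it. This function is normalized, monotone, and generic. It preserves all strict inequalities of $c_i$, so an EFX allocation for the new costs is EFX for the old ones. Two new costs can be compared with two queries to $c_i$.
\end{proof}

\section{Non-existence of EFX with $n+r+2$ Chores}\label{sec:no}
This section is devoted to the following theorem.

\begin{theorem}\label{thm:no}
Let $r$ and $n$ be positive integers with $r+3\le n\le r!$. There is an instance with $n$ agents and $n+r+2$ chores that has no EFX allocation, and in which each cost function is the minimum of two additive functions with positive weights.
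\end{theorem}

The idea is to give each agent her own way of pairing $r$ light chores with $r$ heavy chores. She can take on an extra load only if the allocation realizes her pairing. Two further light chores force two agents to take on an extra load, and their pairings differ.

\paragraph{Construction}
There are $r+2$ \emph{light} chores $x_1,\dots,x_{r+2}$ and $n$ \emph{heavy} chores. The heavy chores are split into a set $H$ of size $r$ and a set $H'$ of size $n-r$. Since $n\le r!$, we can give the agents pairwise distinct bijections $\rho_i:H\to[r]$. Put $\rho_i(h)=r+1$ for $h\in H'$, and call $\rho_i(h)$ the \emph{rank} of $h$ for $i$. Let $\delta_p=4^{-p}$, and define
\[
c_i(S)=\min\{f_i(S),\,g_i(S)\},
\]
where $f_i$ and $g_i$ are the additive functions in Table~\ref{tab:costs}.

\begin{table}[htb]
\centering
\begin{tabular}{c|ccc}
 & $h\in H$ & $h\in H'$ & $x_p$\\ \hline
$f_i$ & $2-\delta_{\rho_i(h)}$ & $2-\delta_{r+1}$ & $\delta_p$\\
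$g_i$ & $1+2\delta_{\rho_i(h)}$ & $2$ & $1-2\delta_p$
\end{tabular}
\caption{The two additive functions of agent $i$}
\label{tab:costs}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Suppose that $(A_1,\dots,A_n)$ is EFX. For every agent, a set with a heavy chore costs more than $1$, and a set without one costs less than $1/3$. If some bundle had no heavy chore, then another would have two, and EFX would fail for the owner of the latter. Hence every bundle has exactly one heavy chore. As $n>r+2$, some bundle has no light chore, and it costs less than $2$ for every agent. Therefore
\begin{equation}\label{eq:cap}
c_i(S)<2\quad\text{for all $i\in N$ and $S\subsetneq A_i$.}
\end{equation}

Call an agent \emph{loaded} if she holds at least two light chores, or holds a chore of $H'$ and at least one light chore. Let $i$ be a loaded agent whose heavy chore has rank $\ell$ for her. If $x\in A_i$ is light and all other light chores of $A_i$ have index greater than $p$, then
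\begin{equation}\label{eq:load}
c_i(A_i\setminus x)\ge 2-\max\{\delta_\ell,\ \delta_p/2\}.
\end{equation}
Indeed, $f_i(A_i\setminus x)\ge2-\delta_\ell$. Also, $A_i\setminus x$ contains either a chore of $H'$, or a chore of $H$ together with a light chore, so $g_i(A_i\setminus x)\ge2-2\delta_{p+1}=2-\delta_p/2$.

\begin{claim}\label{cl:pairs}
For each $p\in[r]$, the bundle containing $x_p$ is $\{h_p,x_p\}$ for some $h_p\in H$, and $\rho_i(h_p)=p$ for every loaded agent $i$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:pairs}]
We use induction on $p$. Set aside the bundles $\{h_1,x_1\},\dots,\{h_{p-1},x_{p-1}\}$, whose owners are not loaded. In the remaining bundles, all light chores have index at least $p$, and all heavy chores have rank at least $p$ for every loaded agent.

Assume that the owner $i$ of $x_p$ is loaded, and let $h$ be her heavy chore.
\begin{description}
\item[Case 1:] $\rho_i(h)=p$.\\
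Then $h\in H$, so $A_i$ contains a second light chore. The proper subset $\{h,x_p\}$ of $A_i$ has value $2$ under both $f_i$ and $g_i$, contrary to~\eqref{eq:cap}.
\item[Case 2:] $\rho_i(h)>p$.\\
By~\eqref{eq:load}, we have $c_i(A_i\setminus x_p)\ge2-\delta_p/2$. Let $A_j$ be the bundle whose heavy chore has rank $p$ for $i$. Its light chores have index greater than $p$, so
\[
c_i(A_j)\le f_i(A_j)\le2-\delta_p+\delta_p/3<2-\delta_p/2.
\]
This violates EFX.
\end{description}
Hence the owner of $x_p$ is not loaded, and her bundle is $\{h_p,x_p\}$ with $h_p\in H$.

Now let $i$ be any loaded agent. All her light chores have index greater than $p$, so~\eqref{eq:load} gives $c_i(A_i\setminus x)\ge2-\delta_p$ for any light $x\in A_i$. If $\rho_i(h_p)>p$, then
\[
c_i(\{h_p,x_p\})\le g_i(\{h_p,x_p\})\le2+2\delta_{p+1}-2\delta_p<2-\delta_p,
\]
which violates EFX. Thus $\rho_i(h_p)=p$.
\end{proof}

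By the claim, all loaded agents have the same bijection $\rho_i$, so at most one agent is loaded. The claim also accounts for all chores of $H$. Hence $x_{r+1}$ and $x_{r+2}$ lie with chores of $H'$, and their owners are loaded. It follows that one agent $i$ holds $\{h,x_{r+1},x_{r+2}\}$ with $h\in H'$. But $c_i(\{h,x_{r+1}\})=2$, contrary to~\eqref{eq:cap}.
\end{proof}

\section{Existence of EFX with at most $n+k$ Chores}\label{sec:yes}
We now show that the factorial in Theorem~\ref{thm:no} is essentially the worst case.

\begin{theorem}\label{thm:yes}
There is a constant $C>0$ with the following property. If $k\ge2$ and $n\ge k^k2^{Ck\sqrt{\log k}}$, then every instance with $n$ agents, at most $n+k$ chores, and monotone cost functions has an EFX allocation. Such an allocation can be found in time polynomial in $n$.
\end{theorem}

By Observation~\ref{ob:generic}, we assume throughout this section that $m=n+k$ and that the costs are generic. Note that $m\ge2k+2$.

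We begin with some definitions. An \emph{initial segment} of an agent is the set of her $\ell$ cheapest chores, for some $\ell$. For $0\le t\le k+1$, let $K^i_t$ be the initial segment of agent $i$ of size $k+t$, let $z^i_t$ be her cheapest chore outside $K^i_t$, and put $\theta^i_t=c_i(z^i_t)$. We omit the superscript when the agent is clear.

A \emph{$t$-packing} of agent $i$ is a family of $t$ disjoint subsets of $K_t$, each of which is inclusion-minimal subject to costing at least $\theta_t$. Its members have size at least two, and so $t\le k$. A $t$-packing and the $n-t$ singletons outside $K_t$ form $n$ bundles, any of which $i$ can accept. However, some chores of $K_t$ may be left over.

The next notion describes where leftover chores can go. Let $\emptyset\neq O\subseteq K\subseteq M$, and let $\cB$ be a family of disjoint subsets of $K$. A chore $z\notin K$ is an \emph{outlet} of $(O,K,\cB)$ if there is an agent $h\in N$, called a \emph{witness} of $z$, such that
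\begin{equation}\label{eq:outlet}
O\subseteq\{e\in M\mid c_h(e)<c_h(z)\}\subseteq K \qquad\text{and}\qquad c_h(B)\ge c_h(z)\ \text{ for all } B\in\cB.
\end{equation}
Thus $\{z\}$ is a cheapest bundle for $h$, and she can accept it together with any one cheaper chore. Since $z$ is her cheapest chore outside $K$, distinct outlets have distinct witnesses.

\paragraph{Overview}
Each agent can produce a partition in which she accepts every bundle by grouping only her cheapest chores. If $k$ agents produce the same partition, then we are done by Observation~\ref{ob:match}. A direct pigeonhole argument fails, because the cheapest chores of an agent may be any of the $n+k$ chores. However, disagreement about which chores are cheap creates outlets, and with enough outlets we can complete a partial allocation.

We first make many agents agree on their $k+1$ cheapest chores (Lemma~\ref{lem:core}). Each of them builds a nested sequence of packings that ends in a partition (Lemma~\ref{lem:tower}). She then proposes either this partition or a packing with many outlets. A proposal of the second kind suffices if enough agents make it (Lemma~\ref{lem:finish}). Finally, packings with few outlets are scarce (Lemma~\ref{lem:thin}), and this forces many agents to make the same proposal. See Algorithm~\ref{alg:main}.

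\begin{algorithm}[htb]
\caption{Monotone costs and $m=n+k$}
\label{alg:main}
\begin{algorithmic}[1]
\Require an instance as in Theorem~\ref{thm:yes} with $n+k$ chores and generic costs.
\Ensure an EFX allocation.
\State $s\gets\lceil k/\sqrt{\log k}\,\rceil$
\State Apply Lemma~\ref{lem:core}. If it gives an EFX allocation, return it. Otherwise let $P$ be its set of agents.
\For{$i\in P$}
  \State Compute a tower $\cF_0,\dots,\cF_q$ of $i$ by Lemma~\ref{lem:tower} with $\cB=\emptyset$ and $Z=\emptyset$.
  \State $b\gets1$
  \Repeat
    \State $a\gets b$
    \State $b\gets\min\bigl(\{q\}\cup\{t\mid a\le t<q,\ (K_a,K_t,\cF_t)\text{ has more than $2k$ outlets}\}\bigr)$
  \Until{$b=q$ or $b-a\le s$}
  \State Agent $i$ proposes $\cF_q$ if $b=q$, and proposes $(K_a,K_b,\cF_b)$ otherwise.
\EndFor
\State Select a most frequent proposal.
\If{it is a partition $\cF_q$}
  \State Add the uncovered chores as singletons, and return a perfect matching of the EFX-graph.
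\Else
  \State \Return the allocation given by Lemma~\ref{lem:finish}.
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{Agreeing on the cheapest chores}
Our first lemma shows that too much disagreement about the $k+1$ cheapest chores already yields an EFX allocation into pairs and singletons.

\begin{lemma}\label{lem:core}
Either an EFX allocation exists, or there is a set $P$ of at least $n/2^{4k+2}$ agents who all have the same set $K^i_1$.
\end{lemma}
\begin{proof}
Write $D_i=K^i_1$, so that $|D_i|=k+1$. We maintain disjoint sets $X,Y\subseteq M$, initially empty, and put
\[
P=\{j\in N\mid Y\subseteq D_j,\ X\cap D_j=\emptyset\}.
\]
To \emph{test} a chore outside $X\cup Y$ means to add it to $X$ or to $Y$ so that at least half of $P$ survives. Thus $P$ is never empty, and $|Y|\le k+1$.

We also maintain a set $I$ of agents, initially empty. Each $i\in I$ has an initial segment $S_i\subseteq D_i\cap(X\cup Y)$ and a marked chore $x_i\in S_i\cap X$. In particular, $I\cap P=\emptyset$. Put $T_i=S_i\setminus x_i$ and $T(J)=\bigcup_{i\in J}T_i$. Call $J\subseteq I$ \emph{tight} if $|T(J)|=|J|$, and call $i\in I$ \emph{double} if $T_i$ meets $X$. We keep the following invariants.
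\begin{enumerate}
\item[(a)] $|T(J)|\ge|J|$ for all $J\subseteq I$.
\item[(b)] Each chore of $X$ lies in exactly one set $S_i$, and $|S_i\cap X|\le2$ for all $i\in I$.
\item[(c)] Every double agent belongs to a tight set.
\end{enumerate}
By (a) and the submodularity of $|T(\cdot)|$, a union of tight sets is tight. Let $J^*$ be the largest tight set.

While $|Y|\le k$ and $|J^*|<k$, perform the following step. Choose $i\in P$, and let $x$ be her cheapest chore outside $Y$. Then $x\in D_i$, so $x\notin X$. Test $x$. If it joins $Y$, the step ends. Otherwise, let $y$ be her cheapest chore outside $T(J^*)\cup x$. This set has at most $k$ elements, so $y\in D_i$, and hence $y\notin X$. Test $y$ unless it is already in $Y$. Add $i$ to $I$, put $x_i=x$, and let $S_i$ be her shortest initial segment containing $x$ and $y$.

We check the invariants. Clearly $S_i\subseteq D_i$. A chore of $S_i\setminus\{x,y\}$ is cheaper than $x$ or cheaper than $y$. In the first case it lies in $Y$. In the second case it lies in $T(J^*)\cap D_i$, which is also contained in $Y$. So $S_i\subseteq Y\cup\{x,y\}$. The new chores of $X$ were untested before this step, so they lie in no earlier set $S_j$, and (b) follows. A set $J\cup i$ could violate (a) only if $J$ were tight and $T_i\subseteq T(J)$. This is impossible because $y\in T_i\setminus T(J^*)$. Finally, if $i$ is double, then $y\notin Y$, so $y$ is costlier than $x$. Then $T_i\subseteq T(J^*)\cup y$, and $J^*\cup i$ is tight. This gives (c).

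Every step tests a new chore, so the process stops. Let $d$ be the final number of double agents. Before the last step there were at most $|J^*|<k$ of them, so $d\le k$. We have $|I|\le|T(I)|\le|Y|+d$ and $|X|=|I|+d$. Thus the number of tests is $|X|+|Y|\le2|Y|+2d\le4k+2$. If $|Y|=k+1$, then $D_j=Y$ for all $j\in P$, and $P$ is as required.

Otherwise $|Y|\le k$ and $k\le|J^*|=|T(J^*)|\le k+d$. If $i$ is double, then by (b) the set $T_i$ contains a chore that lies in no other $T_j$. Together with (a), this shows that removing a double agent from a tight set leaves a tight set. So there is a tight set $J$ of size exactly $k$. By Hall's theorem, we can write $T(J)=\{y_i\mid i\in J\}$ with $y_i\in T_i$. The pairs $\{x_i,y_i\}$, $i\in J$, are disjoint by (b). Together with the other chores as singletons, they form $n$ bundles.

Fix $i\in J$. Every bundle other than $\{x_i,y_i\}$ contains a chore outside her initial segment $S_i$: the singletons avoid $T(J)\cup x_i$, and $x_j\notin S_i$ for $j\ne i$. Hence $i$ is adjacent to $\{x_i,y_i\}$, with $\lambda=\max\{c_i(x_i),c_i(y_i)\}$ in~\eqref{eq:edge}. Observation~\ref{ob:match} gives an EFX allocation.
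\end{proof}

\paragraph{Towers of packings}
The next lemma concerns a single agent. Let $\cB$ be a $b$-packing of hers, and let $Z\subseteq K_b$. Later, $Z$ will consist of chores that can be sent to outlets. A family $\cF$ of disjoint nonempty sets is \emph{admissible} if
\begin{itemize}
\item each member of $\cF$ belongs to $\cB$ or contains a chore outside $Z$, and
\item the chores of $Z$ covered by $\cF$ are covered by $\cB$, and two of them lie in the same member of $\cF$ if and only if they lie in the same member of $\cB$.
\end{itemize}
When $Z=\emptyset$, these conditions are vacuous.

\begin{lemma}\label{lem:tower}
There are a set $W\subseteq Z$, an integer $q$ with $b<q\le\min\{k+1,\ b+|K_b\setminus Z|+1\}$, and admissible families $\cF_b,\dots,\cF_q$ with the following properties.
\begin{enumerate}
\item[(i)] For each $t$, the set of chores of $Z$ covered by $\cF_t$ is $W$.
\item[(ii)] For $t<q$, the family $\cF_t$ is a $t$-packing, and its members are subsets of distinct members of $\cF_{t+1}$.
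\item[(iii)] The family $\cF_q$ is a partition of $(K_q\setminus Z)\cup W$ into $q$ sets. There is $\mu<\theta_q$ such that each member costs at least $\mu$, and each proper subset of a member costs at most $\mu$.
\end{enumerate}
\end{lemma}
We call such a sequence a \emph{tower}.
\begin{proof}
Admissibility is preserved if we delete a member, or if we add an uncovered chore outside $Z$ to a member or as a new singleton. It is also preserved if we replace a member by a subset $S$ of cost at least $\theta_b$. Indeed, if $S\subseteq Z$, then $S$ lies in one member of $\cB$, and it equals that member by minimality.

Consider the admissible families of $b$ subsets of $K_b$ that each cost at least $\theta_b$. The family $\cB$ is one of them. Choose such a family $\cG$ for which the set $W$ of covered chores of $Z$ is inclusion-minimal, and put $V_t=(K_t\setminus Z)\cup W$ for $t\ge b$. We will use the following fact.
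\begin{quote}
$(*)$ If an admissible family consists of $t\ge b$ subsets of $V_t$ that each cost at least $\theta_b$, then some $b$ of its members together cover $W$.
\end{quote}
To see this, note that $|K_t\setminus K_b|=t-b$, so some $b$ members lie in $K_b$. They cover $W$ by the choice of $\cG$.

For $b<t\le k+1$, let $\mu_t$ be the largest possible cost of the cheapest member in an admissible partition of $V_t$ into $t$ sets. Adding to $\cG$ one set consisting of all remaining chores of $V_{b+1}$, which include $z_b$, shows that $\mu_{b+1}\ge\theta_b$. Adding the singleton $\{z_t\}$ shows that $\mu_{t+1}\ge\min\{\mu_t,\theta_t\}$. Moreover, $\mu_{k+1}<\theta_{k+1}$, since a partition of at most $2k+1$ chores into $k+1$ sets contains a singleton. Let $q>b$ be the least index with $\mu_q<\theta_q$, put $\mu=\mu_q$, and let $\cF_q$ be a partition attaining $\mu$. Then $\mu\ge\theta_{q-1}\ge\theta_b$.

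Suppose that $S\setminus e$ costs more than $\mu$ for some $S\in\cF_q$ and $e\in S$. Replacing $S$ by $S\setminus e$ gives a family to which $(*)$ applies, so $e\notin Z$. Moving $e$ from $S$ to the cheapest member of $\cF_q$ then gives an admissible partition of $V_q$. By genericity, all its members cost more than $\mu$, a contradiction. This proves (iii).

For $t=q-1,\dots,b$, construct $\cF_t$ as follows. Take $t$ members of $\cF_{t+1}$ that avoid $z_t$, and shrink each of them to a minimal subset of cost at least $\theta_t$. These families are admissible and satisfy (ii), and (i) follows from $(*)$.

It remains to bound $q$. By $(*)$, some $q-1-b$ members of $\cF_{q-1}$ are disjoint from $Z$. Each of them has at least two chores, so
\[
2(q-1-b)\le|K_{q-1}\setminus Z|=|K_b\setminus Z|+(q-1-b).
\]
Hence $q\le b+|K_b\setminus Z|+1$.
\end{proof}

\paragraph{Packings with many outlets}
The important point in the next lemma is that, when $s$ is small compared with $k$, it needs far fewer than $k^k$ agents.

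\begin{lemma}\label{lem:finish}
There is an absolute constant $C_1$ with the following property. Suppose that $(O,K,\cB)$ has more than $2k$ outlets and that $|K\setminus O|\le s$. Let $Q$ be a set of agents $j$ such that $K^j_b=K$ and $\cB$ is a $b$-packing of $j$. If $|Q|\ge2^{C_1(k+s\log k)}$, then an EFX allocation exists.
\end{lemma}
\begin{proof}
Fix $2k+1$ outlets and a witness of each, and remove these witnesses from $Q$. For each of these outlets $z$, let $T_z$ be the set of chores that its witness finds cheaper than $z$. Then $\emptyset\ne O\subseteq T_z\subseteq K$.

For $j\in Q$, the set $K^j_{k+1}\setminus K$ has $2k+1-|K|$ elements, so at least $|K|$ of the fixed outlets lie outside $K^j_{k+1}$. Keeping at least a $2^{-(2k+1)}$ fraction of $Q$, we may assume that one set $R$ of $|K|$ fixed outlets is disjoint from $K^j_{k+1}$ for all $j\in Q$.

Let $R'$ be an inclusion-minimal nonempty subset of $R$ with $|\bigcup_{z\in R'}T_z|\le|R'|$. It exists because $R$ itself satisfies this inequality. Put $Z=\bigcup_{z\in R'}T_z$, so that $O\subseteq Z\subseteq K$. Since $R'$ is minimal and the sets $T_z$ are nonempty, we have $|Z|=|R'|$, and the sets $T_z$, $z\in R'$, satisfy Hall's condition. So there is a bijection $\pi:Z\to R'$ with $y\in T_{\pi(y)}$ for all $y\in Z$.

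Apply Lemma~\ref{lem:tower} to each $j\in Q$ with $\cB$ and $Z$. Her tower satisfies $q-b\le s+1$ and $|K^j_q\setminus Z|\le2s+1$. Define its \emph{shape} by replacing the chores $z^j_b,\dots,z^j_{q-1}$ with formal symbols $z_b,\dots,z_{q-1}$. By (ii), each $\cF_t$ is the restriction of $\cF_q$ to the chores that $\cF_t$ covers, and these covered sets increase with $t$. On $W$, all the families agree with $\cB$. The shape is therefore determined by $q$, by $W$, and by two pieces of data for each chore of $K^j_q\setminus Z$:
\begin{itemize}
\item a fixed representative of its member of $\cF_q$, taken from $W$ if possible, and
\item the least $t$ for which $\cF_t$ covers it.
\end{itemize}
Hence there are at most $(k+1)\,2^{2k}\bigl((2k+1)(k+2)\bigr)^{2s+1}$ shapes. If $C_1$ is large enough, then $k^{s+2}$ agents of $Q$ have the same shape.

Consider the sequences $(z^j_b,\dots,z^j_{q-1})$ of these agents. If no prefix has $k$ different one-term extensions among them, then there are at most $k^{s+1}$ different sequences. Thus there is a set $J$ of $k$ of these agents for which one of the following holds.
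\begin{description}
\item[Case 1:] For some $t$ with $b\le t<q$, the agents of $J$ agree on $z^j_b,\dots,z^j_{t-1}$, and their chores $z^j_t$ are pairwise distinct.
\item[Case 2:] The agents of $J$ agree on the whole sequence. In this case put $t=q$.
\end{description}
In both cases the agents of $J$ have the same set $K_t$ and the same family $\cF_t$. Start with the $n$ bundles given by $\cF_t$ and the singletons outside $K_t$. Add each uncovered chore $y\in Z$ to the singleton $\{\pi(y)\}$, and give this pair to the witness of $\pi(y)$.

Uncovered chores of $K_t\setminus Z$ occur only in Case 1, and there are at most $k$ of them. For each such chore, take a different agent $j\in J$, add the chore to $\{z^j_t\}$, and give this pair to $j$. The singletons used are all distinct and lie outside $K_t$, because $K_t\cup z^j_t\subseteq K^j_{k+1}$ in Case 1, $K_t\subseteq K^j_{k+1}$ in Case 2, and $R$ avoids $K^j_{k+1}$.

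We now have a partition of $M$ into $n$ nonempty bundles. At most $k$ of them are not singletons, so the non-singleton members of $\cF_t$ can be given to distinct unused agents of $J$. It remains to check~\eqref{eq:edge} for every assigned bundle.

For $j\in J$, every bundle belongs to $\cF_t$ or contains a chore outside $K_t$. So we may take $\lambda=\theta^j_t$ in Case 1, and we may take her value $\mu$ from Lemma~\ref{lem:tower}(iii) in Case 2. For the witness $h$ of $z=\pi(y)$, admissibility shows that every bundle belongs to $\cB$ or contains a chore outside $Z$. Since $T_z\subseteq Z$, every bundle costs her at least $c_h(z)$ by~\eqref{eq:outlet}. As $y\in T_z$, we may take $\lambda=c_h(z)$. Observation~\ref{ob:match} completes the proof.
\end{proof}

\paragraph{Packings with few outlets}
Fix a coloring $\chi:M\to[k+1]$. A family of sets \emph{respects} $\chi$ if its members are monochromatic and have distinct colors. Such a family is determined by the set of chores that it covers.

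Let $\emptyset\neq O\subseteq M$. A triple $(K,\cB,z)$ is \emph{thin over $O$} if the following hold.
\begin{itemize}
\item For some agent $i$ and some $t$, we have $K=K^i_t$ and $z=z^i_t$, the family $\cB$ is a $t$-packing of $i$, and $O\subseteq K$ is an initial segment of $i$.
\item The family $\cB$ respects $\chi$, and $(O,K,\cB)$ has at most $2k$ outlets.
\end{itemize}
The following bound does not depend on the number of chores.

\begin{lemma}\label{lem:thin}
For any $\chi$ and $O$, at most $2^{11k}$ triples are thin over $O$.
\end{lemma}
\begin{proof}
The \emph{size vector} of a thin triple records how many chores of each color $\cB$ covers. Since $|K|\le2k$, there are at most $\binom{3k+1}{k+1}\le2^{3k}$ size vectors. We fix one of them.

For a thin triple $(K,\cB,z)$, let $R$ be the set of outlets of $(O,K,\cB)$. Note that $z\in R$, with the agent $i$ above as a witness. Label the chores of $K\cup R$ as follows. The chores covered by $\cB$ get label $1$, the other chores of $K$ get label $2$, the chore $z$ gets label $3$, and the other chores of $R$ get label $4$.

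Suppose that the labelings of two thin triples $(K,\cB,z)$ and $(K',\cB',z')$ with the fixed size vector agree wherever both are defined. We show that the triples are equal. Let $i'$ be an agent who gives rise to the second triple.

We claim that $K'\cup z'\subseteq K\cup R$. If not, let $w$ be the cheapest chore for $i'$ outside $K\cup R$. Then $w\in K'\cup z'$. Let $T$ be the set of chores that $i'$ finds cheaper than $w$. We have $T\subseteq K'$ and $T\subseteq K\cup R$, so $T\subseteq K$ because the labels agree. We also have $O\subseteq T$, because $O$ is an initial segment of $i'$ that does not contain $w$.

Consider any $B\in\cB$. If $B\not\subseteq T$, then $c_{i'}(B)\ge c_{i'}(w)$ by monotonicity. If $B\subseteq T$, then all chores of $B$ have label $1$ in both labelings. So $B$ is contained in the member of $\cB'$ of the same color, and equals it because the size vectors coincide. Then $c_{i'}(B)\ge c_{i'}(z')\ge c_{i'}(w)$. We have shown that $w$ is an outlet of $(O,K,\cB)$ with witness $i'$. This contradicts $w\notin R$ and proves the claim.

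By the claim and its symmetric version, the two labelings give each of the labels $1$, $2$, and $3$ to the same chores. Hence the triples are equal.

Now label all of $M$ with $1,2,3,4$ independently and uniformly at random. This labeling extends that of a given thin triple with probability at least $4^{-4k}$, since $|K\cup R|\le4k$. For distinct triples with the fixed size vector, these events are disjoint. So there are at most $2^{8k}$ such triples, and at most $2^{11k}$ in total.
\end{proof}

With these four lemmas, we can analyze the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:yes}]
We begin with correctness. We may assume that Lemma~\ref{lem:core} gives a set $P$ of at least $n/2^{4k+2}$ agents with a common set $K_1$. We show that many of them make the same proposal.

Choose $\chi:M\to[k+1]$ uniformly at random. This coloring is used only in the analysis. For $i\in P$, the last family $\cF_q$ of her tower partitions $k+q$ chores into $q\le k+1$ sets. It respects $\chi$ with probability
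\[
\frac{(k+1)k\cdots(k+2-q)}{(k+1)^{q}}\cdot\frac1{(k+1)^{k}}\ \ge\ \frac{(k+1)!}{(k+1)^{k+1}}\cdot\frac1{(k+1)^{k}}\ =\ k^{-k}2^{-O(k)}.
\]
So we can fix $\chi$ such that this event holds for a set $P'\subseteq P$ of at least $nk^{-k}2^{-O(k)}$ agents. By Lemma~\ref{lem:tower}(ii), all families in the towers of these agents respect $\chi$.

We count the proposals made by $P'$. Consider one iteration of the repeat-loop for an agent of $P'$. If $b=a$, then $K_b=K_a$. If $b>a$, then $(K_{b-1},\cF_{b-1},z_{b-1})$ is thin over $K_a$ by the choice of $b$, and $K_b=K_{b-1}\cup z_{b-1}$. By Lemma~\ref{lem:thin}, once the set $K_a$ is given, there are at most $2^{11k}+1$ possibilities for the set $K_b$, over all agents of $P'$.

The loop starts from the common set $K_1$. Each iteration except the last has $b-a>s$, so there are at most $k/s+1$ iterations. Since $s\le k$, the final pair $(K_a,K_b)$ has $2^{O(k^2/s)}$ possible values. The proposal is determined by this pair, by whether $b=q$, and by the subset of $K_b$ that $\cF_b$ covers. Hence $P'$ makes $2^{O(k^2/s)}=2^{O(k\sqrt{\log k})}$ different proposals.

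It follows that a most frequent proposal is made by a set $Q$ of agents with
\[
|Q|\ \ge\ nk^{-k}2^{-O(k\sqrt{\log k})}\ \ge\ 2^{(C-O(1))k\sqrt{\log k}},
\]
where the implied constants are absolute. We have $k+s\log k=O(k\sqrt{\log k})$. So, for a sufficiently large constant $C$, both $|Q|\ge k$ and $|Q|\ge2^{C_1(k+s\log k)}$ hold.

If the selected proposal is a triple $(K_a,K_b,\cF_b)$, then it has more than $2k$ outlets, and $|K_b\setminus K_a|\le s$. Thus Lemma~\ref{lem:finish} applies. If it is a partition $\cF_q$ of $K_q$, then $\cF_q$ and the singletons outside $K_q$ form $n$ bundles. By Lemma~\ref{lem:tower}(iii), every agent of $Q$ is adjacent to all of them, and Observation~\ref{ob:match} applies. In both cases the algorithm returns an EFX allocation.

We turn to the running time. The process in Lemma~\ref{lem:core} has $O(k)$ steps, and its tight sets can be found by enumerating subsets of $O(k)$ agents. A tower can be found by enumerating families of disjoint subsets of at most $2k+1$ chores. The outlets of a triple can be listed by checking~\eqref{eq:outlet} for each agent and her cheapest chore outside $K$. The remaining steps of Lemma~\ref{lem:finish} enumerate subsets of $2k+1$ outlets, group agents by their data, and compute bipartite matchings. The total time is $k^{O(k)}n^{O(1)}$, which is $n^{O(1)}$ because $n\ge k^k$.
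\end{proof}

\section{The Threshold for Non-additive Cost Functions}\label{sec:threshold}
For a class $\mathcal{C}$ of normalized monotone cost functions, let $m_{\mathcal{C}}(n)$ be the largest $m$ such that every instance with $n$ agents, at most $m$ chores, and cost functions in $\mathcal{C}$ has an EFX allocation.

\begin{theorem}\label{thm:threshold}
Let $\mathcal{C}$ be the class of all monotone functions, of monotone submodular functions, of monotone supermodular functions, or of minima of two nonnegative additive functions. Then, as $n\to\infty$,
\[
m_{\mathcal{C}}(n)=n+(1+o(1))\frac{\log n}{\log\log n}.
\]
For the class of all monotone functions and for the supermodular class, the same formula holds with $\alpha$-EFX in place of EFX, for any $\alpha\ge1$.
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1)$, and put $k=\lfloor(1-\varepsilon)\log n/\log\log n\rfloor$. For large $n$ we have $k\log k\le(1-\varepsilon)\log n$ and $k\sqrt{\log k}=o(\log n)$. So Theorem~\ref{thm:yes} gives $m_{\mathcal{C}}(n)\ge n+k$. This proves all the lower bounds.

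Let $r$ be the least integer with $r!\ge n$. By Stirling's formula, $r=(1+o(1))\log n/\log\log n$, and so $r+3\le n$ for large $n$. Theorem~\ref{thm:no} gives $m_{\mathcal{C}}(n)\le n+r+1$ for minima of two additive functions, and hence for monotone functions.

For the other statements we rescale the cost functions $c_i$ of Theorem~\ref{thm:no} (cf.~\cite{CE,AMM}). Let $\sigma_i(S)$ be the number of distinct values of $c_i$ that are smaller than $c_i(S)$. Put $\beta=\max\{2,\alpha\}$ and
\[
c'_i(S)=1-2^{-\sigma_i(S)},\qquad c''_i(S)=\beta^{\sigma_i(S)}-1.
\]
Since all weights in Table~\ref{tab:costs} are positive, $\sigma_i$ is strictly increasing under inclusion. Hence, for $S\subsetneq T$ and $e\notin T$,
\begin{align*}
c'_i(T\cup e)-c'_i(T)&\le2^{-\sigma_i(T)}\le2^{-\sigma_i(S)-1}\le c'_i(S\cup e)-c'_i(S),\\
c''_i(S\cup e)-c''_i(S)&\le\beta^{\sigma_i(S\cup e)}\le\beta^{\sigma_i(T\cup e)-1}\le c''_i(T\cup e)-c''_i(T).
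\end{align*}
So $c'_i$ is submodular and $c''_i$ is supermodular, and both are normalized and monotone. For any sets $S$ and $T$, the inequality $c_i(S)>c_i(T)$ implies $c'_i(S)>c'_i(T)$ and $c''_i(S)>\alpha\,c''_i(T)$. Therefore the instance with costs $c'_i$ has no EFX allocation, and the instance with costs $c''_i$ has no $\alpha$-EFX allocation.
\end{proof}

\end{document}
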